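# Minimax Regret of Transferable Contextual Bandits for Cross-Domain Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A new recommender must explore with little data, but it can often consult the log of an older service that uses different features. Liu, Wei, Zhang, Yan, and Yang (2018) model this as a linear bandit whose contexts reach the source domain through an unknown, noisily observed translation. Their regret theorem concerns estimators that are given true parameters, and its rate is no better than that of ignoring the source. We determine the minimax regret of this problem up to one factor of $\log T$. The result covers every horizon $T$, every pair of dimensions, every pair of noise levels, and every source design. The upper bound is attained by an explicit optimistic policy that needs no oracle and allows adaptive action sets. The lower bound shows that each term of the rate is unavoidable.

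## Introduction

Suppose a company launches an article recommender and already has a large log from its app recommender. Each article recommendation yields a noisy reward. It can also be matched to a context in the app domain, for example through a shared user. How much regret can the log and the matches save?

The transferable contextual bandit (TCB) of Liu et al. (2018) makes this question precise. A target context $x\in\mathbb R^d$ has mean reward $x^\top U\theta$, where $\theta\in\mathbb R^p$ is the source reward parameter and $U$ is a translation matrix. The matched source context is $U^\top x$ plus noise of level $\sigma$. With norm bounds and tuning weights treated as constants, their Lemma 1 and Theorem 1 give regret
$$\tilde O\big((1+\sigma)(d\sqrt p+p)\sqrt T\big).$$
That analysis estimates $\theta$ using the true $U$, and $U$ using the true $\theta$. Moreover, a standard linear bandit that discards all source information already has regret $\tilde O(d\sqrt T)$. The real benchmark for transfer is therefore $d\sqrt T$.

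We find out when this benchmark can be beaten, and by how much. The simplest case has $p\le d$, unit reward noise, and source Gram matrix $nI$. There the minimax regret is, up to a factor $\log T$,
$$\min\Big\{T,\;\; d+\min(1,\sigma)\,d\sqrt T+\min\big(p\sqrt T,\ T^{5/6},\ T/\sqrt n\big)\Big\}.\tag{1}$$
For example, take $p=d$, $\sigma=1/d$ and $n\ge T\ge d^2$. The TCB bound is $d^{3/2}\sqrt T$, the single-domain bound is $d\sqrt T$, and the true rate is $\sqrt T$. When $p>d$, further costs arise from the interaction between source noise and translation noise, and we determine these too.

We make three contributions: 1) a policy, the **S**taged **T**ransfer **B**andit (STB), that is computed from observed data alone; 2) a regret bound for STB that is never worse in order than $\tilde O(d\sqrt T)$ and can be polynomially smaller; 3) a lower bound that matches it within $\log T$ for all values of the parameters.

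## Related Work

In a single domain, OFUL has regret $O(d\sqrt T\log T)$ (Abbasi-Yadkori, Pál, and Szepesvári 2011), and $d\sqrt T$ is necessary (Dani, Hayes, and Kakade 2008). Wang (2026) removes the logarithm for fixed action sets. CoFineUCB (Yue, Hong, and Guestrin 2012) and LowOFUL (Jun et al. 2019) do better when the parameter is close to a given subspace. Our analysis uses their two-level regularization. In our problem the subspace is unknown, and it is learned from the same adaptive actions that incur regret.

For linear bandits with offline data, Vijayan et al. (2025) give bounds in terms of the offline Gram matrix. Chandak et al. (2026) obtain the rate $\tilde\Theta(r\sqrt T)$ on the ball when only $r$ directions are poorly covered, and also settle uniform coverage. These are the closest sharp results, and our term $\kappa_1$ below is their analogue. In those works the offline and online data share one feature space, so there is no translation to learn.

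Other work uses feedback beyond the reward. Vernade, György, and Mann (2020) study intermediate signals with finitely many values. Wang et al. (2023) study contexts revealed after acting. Verma et al. (2023) use auxiliary feedback as a control variate, which requires noise correlated with the reward noise. Our gains hold with independent noises. We know of no earlier minimax analysis of the TCB model.

We also borrow two techniques. Multiplying estimates from separate samples is a classical way to debias a quadratic functional (see Bickel and Ritov 1988). Our rule for forming the samples is inspired by barrier methods in spectral sparsification (Batson, Spielman, and Srivastava 2012; Cohen, Musco, and Pachocki 2016).

## Methods

We set up the problem, describe the estimates and the action rule of STB, and then state the regret bounds.

We write $\|a\|_A=\sqrt{a^\top Aa}$. A plain $\|\cdot\|$ is the Euclidean or operator norm. For an index set $\mathcal J$, $U_{\mathcal J}$ keeps the columns in $\mathcal J$ and $z_{\mathcal J}$ keeps the coordinates in $\mathcal J$. The letter $C$ denotes universal constants that may change between occurrences. A vector $\eta$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{v^\top\eta}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

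**The problem.** The unknowns are $U\in\mathbb R^{d\times p}$ and $\theta\in\mathbb R^p$, with $\|U\|_F\le1$ and $\|\theta\|\le1$. Put $w=U\theta$. The learner first receives a source log
$$y^{\rm src}=X\theta+\xi,$$
where $X$ is a fixed known design and $\xi$ is 1-sub-Gaussian. After rotating the source space, we may assume
$$G:=X^\top X=\mathrm{diag}(\lambda_1,\dots,\lambda_p),\qquad 0\le\lambda_1\le\dots\le\lambda_p.$$

There are $T\ge2$ rounds. In round $t$ the learner sees a nonempty compact set $\mathcal A_t$ in the unit ball of $\mathbb R^d$, which may depend on the past. It picks $x_t\in\mathcal A_t$ and observes a reward and a matched source context,
$$y_t=x_t^\top w+\epsilon_t,\qquad z_t=U^\top x_t+\eta_t.$$
Conditionally on everything drawn before them, $\epsilon_t$ is $s$-sub-Gaussian and $\eta_t$ is $\sigma$-sub-Gaussian. The learner knows $T$ and $s,\sigma>0$. Its regret is
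$$R(T)=\sum_{t=1}^T\max_{x\in\mathcal A_t}(x-x_t)^\top w.$$

This formalizes Eqs. 1 and 3 of Liu et al. with one match per round, as in their theorem. They state the noise condition coordinatewise. We take it in vector form, which holds for conditionally independent coordinates. All source rewards are those in the log, and we impose no norm bound on source contexts.

Their norm bounds $c_U,c_\theta$, noise constant $c_\eta$ and design $X^s$ are covered by rescaling. Take $s=1/(\sqrt2c_Uc_\theta)$, $\sigma=c_\eta/(\sqrt2c_U)$ and $X=\sqrt2c_\theta X^s$, and multiply the regret by $c_Uc_\theta$.

**The rate.** Use the convention $1/0=\infty$. Define $\mu,\tau,\nu$ by
$$\mu=d\Big(1+\sum_{i=1}^p\frac1{\lambda_i+\mu}\Big),\qquad \tau=\sum_{d<i\le p}\frac1{\lambda_i},\qquad \nu=\min(s,\sigma\sqrt\tau).\tag{2}$$
The first equation has a unique positive solution, and $\mu\ge d$. Set
$$\kappa_1=\max_{1\le i\le p}\min\Big\{si,\ (sT)^{1/3},\ \sqrt{T/\lambda_i}\Big\},\qquad \kappa_2=\sigma\sqrt{d\mu},\qquad \kappa_3=\min\big\{\nu d,\ (\nu T)^{1/3}\big\}.$$
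The *transfer dimension* is
$$k=\frac d{\sqrt T}+\min\{sd,\ \kappa_1+\kappa_2+\kappa_3\}.\tag{3}$$

### Exploitation in STB

Fix $\delta\in(0,1/2]$, and put $L=\log(T/\delta)$ and $h=T/k^2$. If $kL>\sqrt T$, the trivial bound $R(T)\le2T$ is all we need, and STB may play arbitrarily. In describing and analyzing STB we therefore assume $h\ge L^2$.

Divide the source coordinates by their coverage:
$$\mathrm{lo}=\{i:\lambda_i<h\},\qquad \mathrm{mid}=\{i:h\le\lambda_i<\mu\},\qquad \mathrm{hi}=\{i:\lambda_i\ge\max(h,\mu)\}.$$
For $i\notin\mathrm{lo}$ let $\hat\theta_i=(X^\top y^{\rm src})_i/\lambda_i$. For a set $\mathcal I$ of such coordinates, define the surrogate reward $y_t[\mathcal I]=z_{t,\mathcal I}^\top\hat\theta_{\mathcal I}$. Given the log, this is a linear response in $x_t$ with parameter $U_{\mathcal I}\hat\theta_{\mathcal I}$. A larger $\mathcal I$ captures more of $w$ but adds noise.

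STB runs $m\le3$ regressions, each correcting the one before. Stage $j$ has a response $y^{(j)}$ and a real dimension budget $r_j$. For $j\ge2$ it also has a block $\mathcal J_j$, consisting of the source coordinates that it adds.

| Case | Stage | Response $y^{(j)}$ | $r_j$ | $\mathcal J_j$ |
|---|---|---|---|---|
| I: $k\ge sd$ | 1 | $y$ | $d$ | |
| II: $k<sd$, $h\le k/s$ | 1 | $y[\mathrm{hi}]$ | $d$ | |
| | 2 | $y$ | $k/s$ | $\mathrm{lo}\cup\mathrm{mid}$ |
| III: $k<sd$, $h>k/s$ | 1 | $y[\mathrm{hi}]$ | $d$ | |
| | 2 | $y[\mathrm{mid}\cup\mathrm{hi}]$ | $\min(d,h)$ | $\mathrm{mid}$ |
| | 3, only if $k\ge s$ | $y$ | $k/s$ | $\mathrm{lo}$ |

In every case $d=r_1\ge\dots\ge r_m\ge1$. Let $w_j$ be the parameter of $y^{(j)}$, and put $b_j=Lk^2/r_j$. By (3), $b_m\ge\dots\ge b_1\ge1/T$.

Each round receives a label in $\{0,+,-\}$, by a rule given below. We write $\sum_0,\sum_+,\sum_-$ for sums over past rounds with that label, and suppress the time index. Define
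$$V=\tfrac1TI+\sum\nolimits_0xx^\top,\qquad V_\pm=\tfrac2TI+\sum\nolimits_\pm xx^\top,\qquad \hat U^\pm=V_\pm^{-1}\sum\nolimits_\pm xz^\top.$$
The first stage is ridge regression:
$$\hat w_1=V^{-1}\sum\nolimits_0xy^{(1)},\qquad P_1=b_1V^{-1}.\tag{4}$$

The correction needed at stage $j\ge2$ is close to $U_{\mathcal J}\theta_{\mathcal J}$, where $\mathcal J=\mathcal J_j$. Whatever $\theta$ is, this vector lies in the ellipsoid with shape $U_{\mathcal J}U_{\mathcal J}^\top$. STB estimates that shape and uses it as a prior covariance:
$$\begin{aligned}
\hat K_j&=\big[\hat U^+_{\mathcal J}(\hat U^-_{\mathcal J})^\top+\hat U^-_{\mathcal J}(\hat U^+_{\mathcal J})^\top+\beta P_1\big]_+,& K_j&=P_{j-1}+\hat K_j+\tfrac LhI,\\
P_j&=(K_j^{-1}+V/b_j)^{-1},& \hat w_j&=P_j\Big(K_j^{-1}\hat w_{j-1}+\tfrac1{b_j}\sum\nolimits_0xy^{(j)}\Big).
\end{aligned}\tag{5}$$
Here $[\cdot]_+$ replaces negative eigenvalues by zero, and $\beta$ is a universal constant.

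### Exploration in STB

With another universal constant $\alpha$, STB plays
$$x_t\in\arg\max_{x\in\mathcal A_t}\ x^\top\hat w_m+\alpha\|x\|_{P_m}.\tag{6}$$

For (5) to work, both samples $\pm$ must be at least as informative as sample $0$ in every direction. The labelling rule enforces this. Let $D_\pm=V_\pm-V$.

- If $\|x_t\|^2_{D_+^{-1}}>1/4$, the label is $+$. Otherwise, if $\|x_t\|^2_{D_-^{-1}}>1/4$, the label is $-$. These rounds are called *forced*.
- All other rounds are *free*. Their label is $0$, $+$ or $-$ with probabilities $1/5$, $2/5$, $2/5$.

> **Algorithm 1: Staged Transfer Bandit**
>
> **Input:** $X$, $y^{\rm src}$, $s$, $\sigma$, $T$, $\delta$.
>
> **Initialize:** compute $k$, $\hat\theta$ and the stages.
>
> **For** $t=1,\dots,T$:
> 1. Compute $\hat w_j,P_j$ for $j=1,\dots,m$ by (4) and (5).
> 2. Receive $\mathcal A_t$ and select $x_t$ by (6).
> 3. Draw the label of the round.
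> 4. Observe $y_t,z_t$ and update the sums for that label.

After initialization, a round with a finite action set takes $O(d^3+d^2p+d^2|\mathcal A_t|)$ operations.

### Regret Analysis

We compare the learned matrices $P_j$ with matrices that depend on $U$ and appear only in the analysis. For $j\ge2$, let $\Pi_j$ project onto the eigenvectors of $U_{\mathcal J_j}U_{\mathcal J_j}^\top$ with eigenvalue above $1/h$. Define
$$Q_1=P_1,\qquad \Sigma_j=\Pi_j+\tfrac LhI,\qquad Q_j=(\Sigma_j^{-1}+V/b_j)^{-1}\quad(j\ge2).$$
Lemma 1 says that the confidence sets are valid, and are as small as if these subspaces were known.

**Lemma 1.** *There are universal constants $\alpha,\beta$ such that, with probability at least $1-\delta/2$, in every round and for every $j\le m$,*
$$\|\hat w_j-w_j\|_{P_j^{-1}}\le\alpha,\qquad P_j\preceq C(Q_1+\dots+Q_j),\qquad \|w_m-w\|\le C\sqrt{L/h}.$$

**Theorem 1.** *For all $d,p\ge1$, $T\ge2$, $s,\sigma>0$ and every source design, with probability at least $1-\delta$ STB satisfies*
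$$R(T)\le C\min\big\{T,\ k\sqrt T\log(T/\delta)\big\}.$$

**Theorem 2.** *There is a universal $c_0>0$ with the following property. For all $d,p\ge1$, $T\ge2$, $s,\sigma>0$, every source design and every policy, some instance with independent Gaussian noises has*
$$\mathbb ER(T)\ge c_0\min\{T,\ k\sqrt T\}.$$
*If $p\le d$, the instance can use one fixed action set.*

The proofs are in the supplementary material after the references. Taking $\delta=1/T$ and noting that $k\sqrt T\ge1$, we conclude that the minimax expected regret is $\min\{T,k\sqrt T\}$ up to a factor $O(\log T)$. Since $k\sqrt T\le d+sd\sqrt T$, STB always retains the single-domain guarantee. The three terms of $k$ describe the gain from transfer.

*Source coverage.* The term $\kappa_1$ is paid even when $U$ is known. The entry $(sT)^{1/3}$ arises because $U$ has few large singular values. If $p\le d$, then $\kappa_3=0$ and $\sigma d\le\kappa_2\le\sqrt2\sigma d$, which gives (1).

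*Translation noise.* The term $\kappa_2$ is paid even when $U$ has rank one. It can exceed $\sigma d$ when the source has many poorly covered features. For example, with no log, $s=1$ and $p\ge d$,
$$k\asymp d/\sqrt T+\min\{d,\ T^{1/3}+\sigma d^{3/4}p^{1/4}\}.$$
Thus accurate matches help when $d\ll T\ll d^3$, even without any source rewards.

*Interaction of the noises.* The term $\kappa_3$ comes from multiplying the source estimation error by the translation error. It can dominate the others. With $s=1$, $T=d^3$, $G=d^3I$, $p=d^9$ and $\sigma=d^{-7/2}$, we have $\kappa_1,\kappa_2=O(1)$ but $\kappa_3\asymp\sqrt d$.

Finally, for a fixed log and $T\to\infty$, $k$ tends to a limit of order $\min\{sd,\ sp+\sigma d\}$. The log therefore changes the order of the regret only during the cold start. Accurate matches to a lower-dimensional source help at every large horizon.

## Conclusions

The transfer dimension (3) determines the minimax regret of the transferable contextual bandit within one logarithmic factor, and STB attains it without knowing either parameter. The results are theoretical, and we report no experiments.

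We have not determined the logarithmic factor or treated unknown noise bounds. The lower bound uses Gaussian translation noise, so a hard norm bound on the matched contexts might permit a smaller rate. When $p>d$, the lower bound for $\kappa_2$ uses action sets that depend on the history. The rate for fixed action sets in that regime remains open.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Ball, K. 1997. An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

Batson, J.; Spielman, D.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41(6).

Bickel, P., and Ritov, Y. 1988. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A* 50.

Chandak, K.; Tkachuk, V.; Tan, X.; and Szepesvári, C. 2026. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.

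Cohen, M.; Musco, C.; and Pachocki, J. 2016. Online row sampling. In *APPROX/RANDOM*.

Dani, V.; Hayes, T.; and Kakade, S. 2008. Stochastic linear optimization under bandit feedback. In *COLT*.

Dasgupta, S., and Gupta, A. 2003. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms* 22(1).

Guo, D.; Shamai, S.; and Verdú, S. 2005. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51(4).

Hsu, D.; Kakade, S.; and Zhang, T. 2012. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Jun, K.-S.; Willett, R.; Wright, S.; and Nowak, R. 2019. Bilinear bandits with low-rank structure. In *ICML*.

Laurent, B., and Massart, P. 2000. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28(5).

Liu, B.; Wei, Y.; Zhang, Y.; Yan, Z.; and Yang, Q. 2018. Transferable contextual bandit for cross-domain recommendation. In *AAAI*.

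Verma, A.; Dai, Z.; Shu, Y.; and Low, B. K. H. 2023. Exploiting correlated auxiliary feedback in parameterized bandits. In *NeurIPS*.

Vernade, C.; György, A.; and Mann, T. 2020. Non-stationary delayed bandits with intermediate observations. In *ICML*.

Vijayan, S.; Suggala, A.; Shanmugam, K.; and Pal, S. 2025. Regret minimization in linear bandits with offline data via extended D-optimal exploration. Preprint.

Wang, C.; Ye, Z.; Feng, Z.; Badanidiyuru, A.; and Xu, H. 2023. Follow-ups also matter: Improving contextual bandits via post-serving contexts. arXiv:2309.13896.

Wang, K. 2026. Arm elimination is optimal for linear bandits. arXiv:2612.23457.

Yue, Y.; Hong, S. A.; and Guestrin, C. 2012. Hierarchical exploration for accelerating contextual bandits. In *ICML*.

## Supplementary Material

### A. Proofs of Lemma 1 and Theorem 1

We use three published facts.

**(F1)** (Abbasi-Yadkori et al. 2011, Theorem 1.) Let $a_t$ be predictable vectors, let $e_t$ be adapted and conditionally $\varsigma$-sub-Gaussian, and fix $\Lambda\succ0$. Put $S_n=\sum_{t\le n}a_ta_t^\top$. With probability at least $1-\delta'$, for all $n$,
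$$\Big\|\sum_{t\le n}a_te_t\Big\|^2_{(\Lambda+S_n)^{-1}}\le\varsigma^2\big(\log\det(I+\Lambda^{-1}S_n)+2\log(1/\delta')\big).$$

**(F2)** (Same paper, Lemma 11.) In the same notation,
$$\sum_{t\le n}\min\big(1,\|a_t\|^2_{(\Lambda+S_{t-1})^{-1}}\big)\le2\log\det(I+\Lambda^{-1}S_n).$$

**(F3)** (From Hsu, Kakade, and Zhang 2012.) If $\xi$ is 1-sub-Gaussian and $A$ is fixed, then $\|A\xi\|^2\le2\|A\|_F^2+3\|A\|^2\log(1/\delta')$ with probability at least $1-\delta'$.

Set $\delta'=\delta/100$, so that $\log(1/\delta')\le CL$. Each statement made "with high probability" excludes a few events of probability at most $\delta'$. Fewer than 50 such events are excluded in total.

#### The stages

**Lemma A1.** *For $j\ge2$ and $\mathcal J=\mathcal J_j$,*
$$\operatorname{rank}\Pi_j\le r_j,\qquad U_{\mathcal J}U_{\mathcal J}^\top\preceq\Sigma_j,\qquad \sigma^2\sqrt{d(d+|\mathcal J|)}\le2k^2/d.\tag{7}$$
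*With high probability over the source log, the following also hold.*

(a) *For every $j$, $\|w_j\|\le C$ and the noise of $y^{(j)}$ is conditionally $(Ck/r_j)$-sub-Gaussian.*

(b) *For $j\ge2$, $\|w_j-w_{j-1}-U_{\mathcal J_j}\theta_{\mathcal J_j}\|\le C\sqrt{L/h}$. Also $\|w_m-w\|\le C\sqrt{L/h}$.*

*Proof.* A stage with response $y$ has parameter $w$ and noise level $s\le k/r_j$. This settles Case I. In the other cases $k<sd$, so (3) gives $\kappa_1,\kappa_2,\kappa_3\le k$. In particular $\sigma d\le\kappa_2\le k$.

In Case III we have $(sT)^{1/3}>k$, and every $i\in\mathrm{lo}$ has $\sqrt{T/\lambda_i}>k$. Since $\kappa_1\le k$, each such $i$ satisfies $si\le k$. Hence $|\mathrm{lo}|\le k/s<d$, and $\mathrm{lo}$ is empty if stage 3 is omitted.

Since $\|U\|_F\le1$, we have $U_{\mathcal J}U_{\mathcal J}^\top\preceq\Pi_j+I/h$ and $\operatorname{rank}\Pi_j\le\min(d,h,|\mathcal J|)$. This gives the first two claims of (7). By (2),
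$$|\{i:\lambda_i<\mu\}|\le2\mu^2/d,\qquad \sum_{i\in\mathrm{hi}}1/\lambda_i\le2\mu/d.$$
In Case II, $h<d\le\mu$. So every block is contained in $\{i:\lambda_i<\mu\}$ or has size less than $d\le\mu^2/d$. Therefore $\sigma^2\sqrt{d(d+|\mathcal J|)}\le\sqrt3\sigma^2\mu=\sqrt3\kappa_2^2/d$, which completes (7).

For $\mathcal I\subseteq\mathrm{mid}\cup\mathrm{hi}$ we have $\hat\theta_{\mathcal I}-\theta_{\mathcal I}=A\xi$, where $AA^\top=\mathrm{diag}(1/\lambda_i)_{i\in\mathcal I}\preceq I/h$. Apply (F3) to $U_{\mathcal I}A$ and to $A$, and use $L\le h$. With high probability, for $\mathcal I\in\{\mathrm{mid},\mathrm{hi},\mathrm{mid}\cup\mathrm{hi}\}$,
$$\|U_{\mathcal I}(\hat\theta_{\mathcal I}-\theta_{\mathcal I})\|^2\le CL/h,\qquad \|\hat\theta_{\mathcal I}\|^2\le C\Big(1+\sum_{i\in\mathcal I}1/\lambda_i\Big).$$
The first bound gives (b) and $\|w_j\|\le C$.

The noise level of $y[\mathcal I]$ is $\sigma\|\hat\theta_{\mathcal I}\|$. For $\mathcal I=\mathrm{hi}$, it is at most $C\sigma\sqrt{\mu/d}\le Ck/d$. For stage 2 of Case III, it is at most $C\sigma(1+\sqrt{d/h}+\sqrt\tau)$. With $r_2=\min(d,h)$, both $\sigma r_2$ and $\sigma r_2\sqrt{d/h}$ are at most $\sigma d\le k$. Finally, $\kappa_3\le k$ means that $\nu d\le k$ or $\nu h\le k$, so $\nu r_2\le k$. Since $r_2>k/s$, this forces $\nu<s$. Hence $\sigma\sqrt\tau=\nu\le k/r_2$. ∎

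For the rest of Section A we condition on a log satisfying (a) and (b).

Let $S=\sum_0xx^\top$. Then $Q_j=b_j(\Lambda_j+S)^{-1}$ for the fixed matrices $\Lambda_1=I/T$ and $\Lambda_j=I/T+b_j\Sigma_j^{-1}$, $j\ge2$. At all times,
$$\log\det(I+\Lambda_j^{-1}S)\le Cr_jL.\tag{8}$$
For $j=1$, the left side is at most $d\log(1+T^2)$. For $j\ge2$, use $\Lambda_j^{-1}\preceq\Sigma_j/b_j$ together with $\log\det(A+B)\le\log\det A+\operatorname{tr}B$ for $A\succeq I$, $B\succeq0$. The left side is then at most
$$\log\det\big(I+S^{1/2}\Pi_jS^{1/2}/b_j\big)+\frac{LT}{hb_j}\le r_j\log(1+T^2)+r_j.$$

#### The labels

**Lemma A2.** *Always $V\prec V_\pm$. With high probability, at most $CdL$ rounds are forced.*

*Proof.* Initially $D_+=I/T$. Put $\ell=\|x_t\|^2_{D_+^{-1}}$. The matrix $x_tx_t^\top$ is subtracted from $D_+$ only when $\ell\le1/4$, so $D_+$ stays positive definite.

In a free round, $1/\det D_+$ is multiplied in expectation by
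$$\frac1{5(1-\ell)}+\frac2{5(1+\ell)}+\frac25\le1+\frac{4\ell}{15}-\frac{8\ell}{25}\le1.$$
A forced $+$ round multiplies it by at most $4/5$, and a forced $-$ round leaves it unchanged. Let $n_+$ count the forced $+$ rounds. Then $(5/4)^{n_+}/\det(TD_+)$ is a nonnegative supermartingale starting at 1. Since $\det(TD_+)\le(1+T^2)^d$, Markov's inequality gives $n_+\le CdL$. The same argument applies to $D_-$. ∎

#### The learned covariance

**Lemma A3.** *For a large enough universal $\beta$, with high probability, in all rounds and for all $j\ge2$,*
$$U_{\mathcal J_j}U_{\mathcal J_j}^\top\preceq\hat K_j\preceq3U_{\mathcal J_j}U_{\mathcal J_j}^\top+2\beta P_1.$$

*Proof.* Write $\mathcal J=\mathcal J_j$. Fix a subspace $F\subseteq\mathbb R^{\mathcal J}$ of dimension $f$, with projection $\Pi_F$. Let $N_\pm^F=\sum_\pm x(\Pi_F\eta_{\mathcal J})^\top$. Apply (F1) to each point of a $1/2$-net of the unit sphere of $F$, of size at most $5^f$. With high probability, in all rounds,
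$$\|V_\pm^{-1/2}N^F_\pm\|^2\le\rho:=C\sigma^2(f+dL).\tag{9}$$

Next fix unit vectors $a_+,a_-\in\mathbb R^d$, and put
$$Z=a_+^\top N^F_+(N^F_-)^\top a_-,\qquad B=\|a_+\|^2_{V_+}\|a_-\|^2_{V_-}\in[4/T^2,\,4T^2].$$
At most one of $N^F_\pm$ changes in a round. So the increment of $Z$ is $g_t^\top\eta_{t,\mathcal J}$ for a predictable vector $g_t$. Explicitly, $g_t=(a_\pm^\top x_t)(N^F_\mp)^\top a_\mp$ in a round labelled $\pm$, and $g_t=0$ otherwise. On the event (9), monotonicity of $V_\pm$ gives $\sum\|g_t\|^2\le2\rho B$, where the sum is over past rounds.

Take a $1/(8T)$-net of the unit sphere of $\mathbb R^d$, of size at most $(1+16T)^d$. For each pair of net points, apply (F1) with scalar design $\|g_t\|$, noise $g_t^\top\eta_{t,\mathcal J}/\|g_t\|$ (zero if $g_t=0$), and $\Lambda=\rho/T^2$. Take a union bound and intersect with (9). With high probability, $Z^2\le C\sigma^2dL\rho B$ for all net pairs and all rounds.

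The condition number of $V_\pm$ is at most $T^2$. So every unit vector $a$ has a net point $a'$ with $\|a-a'\|_{V_\pm}\le\|a\|_{V_\pm}/8$. Let $\Omega$ be the supremum of $|Z|/\sqrt B$ over all pairs, and $\Omega'$ its maximum over net pairs. Bilinearity gives $\Omega\le\frac{81}{64}\Omega'+\frac{17}{64}\Omega$, so $\Omega\le2\Omega'$. Using (7),
$$\|V_+^{-1/2}N^F_+(N^F_-)^\top V_-^{-1/2}\|\le C\sigma^2L\sqrt{d(d+f)}\le Cb_1.\tag{10}$$

Now let $F$ be the row space of $U_{\mathcal J}$, so $f\le d$. We use (9) for $F$ and (10) for $F^\perp$. The estimation errors are
$$E_\pm:=\hat U^\pm_{\mathcal J}-U_{\mathcal J}=V_\pm^{-1}\big(N^F_\pm+N^{F^\perp}_\pm-\tfrac2TU_{\mathcal J}\big).$$
Since $V_\pm^{-1}\preceq V^{-1}$, every $v\in\mathbb R^d$ satisfies
$$\|\Pi_FE_\pm^\top v\|^2\le C(\sigma^2dL+1/T)\|v\|^2_{V^{-1}}\le C\|v\|^2_{P_1},\qquad |v^\top E_+\Pi_{F^\perp}E_-^\top v|\le C\|v\|^2_{P_1}.$$
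Put $g=U_{\mathcal J}^\top v$, which lies in $F$. Then, for a large enough universal $\beta$,
$$\big|2v^\top\hat U^+_{\mathcal J}(\hat U^-_{\mathcal J})^\top v-2\|g\|^2\big|\le C\|g\|\|v\|_{P_1}+C\|v\|^2_{P_1}\le\|g\|^2+\beta\|v\|_{P_1}^2.$$
So the matrix inside $[\cdot]_+$ in (5) satisfies both claimed bounds. In particular it is positive semidefinite and equals $\hat K_j$. ∎

#### Proof of Lemma 1

The bound on $\|w_m-w\|$ is Lemma A1(b).

*Size of $P_j$.* For $A,W\succ0$, the parallel sum $A:W=(A^{-1}+W^{-1})^{-1}$ satisfies
$$\|x\|^2_{A:W}=\min_{a+a'=x}\big(\|a\|_A^2+\|a'\|_W^2\big).$$
Suppose $0\preceq E\preceq2W$. The minimizing pair has $\|a\|_E^2\le2\|x\|_E^2+4\|a'\|_W^2$. Using this pair in the formula for $(A+E):W$ gives
$$(A+E):W\preceq5(A:W)+2E.\tag{11}$$

We induct on $j$, starting from $P_1=Q_1$. Let $E=Q_1+\dots+Q_{j-1}$ and $W=b_jV^{-1}$. Since $Q_i\preceq b_iV^{-1}$ and $j\le3$, we have $E\preceq2W$. The induction hypothesis, Lemma A3 and (7) give $K_j\preceq C(\Sigma_j+E)$. By (11),
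$$P_j=K_j:W\preceq C\big((\Sigma_j+E):W\big)\preceq C(Q_j+E).$$

*Validity.* Let $\zeta_j=\sum_0x(y^{(j)}-x^\top w_j)$. By (F1), (8) and Lemma A1(a), with high probability, in all rounds and for all $i\le j$,
$$\|\zeta_j\|^2_{Q_i}\le C(k/r_j)^2\,b_ir_iL=Cb_j^2.$$
Hence $\|\zeta_j\|_{P_j}\le Cb_j$. Also $P_j\preceq b_jTI$ and $b_j\ge1/T$, so $\|w_j/T\|_{P_j}\le Cb_j$.

From (4) and (5),
$$\hat w_j-w_j=P_j\Big(K_j^{-1}(\hat w_{j-1}-w_j)+\frac{\zeta_j-w_j/T}{b_j}\Big),$$
where the first term is absent for $j=1$. This proves the claim for $j=1$. For $j\ge2$, use $P_j\preceq K_j$ to get
$$\|\hat w_j-w_j\|_{P_j^{-1}}\le\|\hat w_{j-1}-w_j\|_{K_j^{-1}}+C.$$
The matrix $K_j$ dominates each of $P_{j-1}$, $U_{\mathcal J_j}U_{\mathcal J_j}^\top$ and $(L/h)I$. In particular $\|U_{\mathcal J_j}\theta_{\mathcal J_j}\|_{K_j^{-1}}\le1$. By Lemma A1(b),
$$\|\hat w_{j-1}-w_j\|_{K_j^{-1}}\le\|\hat w_{j-1}-w_{j-1}\|_{P_{j-1}^{-1}}+1+C.$$
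There are at most three stages, and none of these constants depends on how actions are chosen. So a universal $\alpha$ suffices. ∎

#### Proof of Theorem 1

Put $\ell_{t,j}=\min(1,\|x_t\|^2_{Q_j}/b_j)$. By (6) and Lemma 1, the regret of round $t$ is at most
$$\min(2,\,2\alpha\|x_t\|_{P_m})+2\|w_m-w\|\le C\sum_{j\le m}\Big(\ell_{t,j}+\sqrt{b_j\ell_{t,j}}\Big)+C\sqrt{L/h}.$$

By (F2) and (8), the sum of $\ell_{t,j}$ over rounds labelled $0$ is at most $Cr_jL$. In a free round, $\ell_{t,j}$ is determined before the label is drawn. If $\chi_t$ is the indicator of label $0$, the conditional expectation of $e^{-\chi_t\ell_{t,j}}$ is at most $1-\ell_{t,j}/10$. Thus
$$\exp\Big(\sum_{t\text{ free}}\big(\ell_{t,j}/10-\chi_t\ell_{t,j}\big)\Big)$$
is a supermartingale. With high probability, therefore, $\sum_{t\text{ free}}\ell_{t,j}\le Cr_jL$.

Charge 2 for each forced round, and apply Cauchy–Schwarz to the free rounds. This gives
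$$R(T)\le CdL+C\sum_{j\le m}\sqrt{Tb_jr_jL}+CT\sqrt{L/h}\le Ck\sqrt T\,L,$$
because $d\le k\sqrt T$, $b_jr_j=Lk^2$ and $h=T/k^2$. The bound $R(T)\le2T$ always holds. ∎

### B. Proof of Theorem 2

All noises are now independent Gaussians, with variances $1$, $s^2$ and $\sigma^2$ per coordinate. Fix a policy, and let $\mathcal R$ be its worst-case expected regret. We write $\gtrsim$ for an inequality up to a universal constant. By (3), it suffices to prove
$$\mathcal R\gtrsim\min(T,d),\qquad \mathcal R\gtrsim\sqrt T\min(\sqrt T,sd,\kappa_j)\quad(j=1,2,3).$$
In Steps 2 to 5 we choose a level $\kappa\le\sqrt T$ and prove $\mathcal R\gtrsim\kappa\sqrt T$. In each of them $\varepsilon=c\kappa/\sqrt T$, for a small universal $c$.

We use the following form of Assouad's argument. For $r\le d$, view $\mathcal C_r=\{\pm r^{-1/2}\}^r$ as a subset of $\mathbb R^d$. Let $u^j$ be $u$ with coordinate $j$ negated.

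**Lemma B1.** *Let the action set be $\mathcal C_r$. For $u\in\mathcal C_r$, let $\mathbb P_u$ be the law of an interaction with reward vector $w_u$. Suppose that for every $u$,*
$$\|w_u-\varepsilon u\|\le\varepsilon/8,\qquad \frac1r\sum_{j\le r}\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^j})\le\frac12.$$
*Then the expected regret, averaged over $u$, is at least $\varepsilon T/4$.*

*Proof.* By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_u$ and $\mathbb P_{u^j}$ is at most $1/2$. So the probability that $x_{t,j}\ne u_j$, averaged over $u$ and $j$, is at least $1/4$. Hence $\mathbb E(1-u^\top x_t)\ge1/2$. The regret of round $t$ is at least $(u-x_t)^\top w_u\ge\varepsilon(1-u^\top x_t)-\varepsilon/4$. ∎

#### Step 1: the term $\min(T,d)$

Use the actions $\pm e_1,\dots,\pm e_d$. Let $\theta=e_1$ and $U=\pm e_je_1^\top$, with $j$ and the sign uniform. Until $\pm e_j$ is played, the observations depend on neither $j$ nor the sign.

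For $t\le\lceil d/2\rceil$, with probability at least $1-(t-1)/d\ge1/2$ neither of $\pm e_j$ has been played before round $t$. Given this event, the expected regret of round $t$ is 1. So $\mathcal R\ge\min(T,d)/4$.

#### Step 2: known source parameter

Let $\kappa=\min(\sqrt T,sd,\sigma d)$. Take $\theta=e_1$ and $U=\varepsilon ue_1^\top$ for $u\in\mathcal C_d$. Each divergence in Lemma B1 equals $2T\varepsilon^2d^{-2}(s^{-2}+\sigma^{-2})\le4c^2$. So $\mathcal R\gtrsim\kappa\sqrt T$.

#### Step 3: the term $\kappa_1$

Suppose an integer $1\le r\le\min(d,p)$ satisfies
$$\kappa\le2sr,\qquad r\le2T/\kappa^2,\qquad \lambda_r\le T/\kappa^2.\tag{12}$$
Take $U=r^{-1/2}\sum_{j\le r}e_je_j^\top$ and $\theta=\varepsilon\sqrt r\,u$ for $u\in\mathcal C_r$, padded with zeros. Then $\|\theta\|^2\le2c^2$ and $w_u=\varepsilon u$. Given the actions, the matches carry no information on $u$, so
$$\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^j})=2\varepsilon^2\lambda_j+\frac{2T\varepsilon^2}{s^2r^2}\le10c^2.$$
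By Lemma B1, condition (12) implies $\mathcal R\gtrsim\kappa\sqrt T$.

Now let $\kappa=\min(\sqrt T,sd,\kappa_1)$ and $r=\lceil\kappa/s\rceil$. If $i$ attains the maximum defining $\kappa_1$, then $r\le\min(d,i)$ and $\lambda_r\le\lambda_i\le T/\kappa^2$. Also $r\le\kappa/s+1\le2T/\kappa^2$, because $\kappa^3\le sT$ and $\kappa^2\le T$. So (12) holds.

If $p\le d$, then $\kappa_3=0$ and $\kappa_2\le\sqrt2\sigma d$. Steps 1 to 3 therefore prove the theorem in that case, with fixed action sets.

#### Step 4: the term $\kappa_3$

Assume $p>d$. Let $\kappa=\min(\sqrt T,\kappa_3)$ and $r=\lfloor\min(d,T/\kappa^2)\rfloor\ge1$. Since $\kappa\le\nu d$ and $\kappa^3\le\nu T$, we have $\kappa\le2\nu r$.

If $\tau<10^5$, then $\kappa_3\le C\min(s,\sigma)d$ and Step 2 applies. If $\lambda_{d+1}<r$, then (12) holds. So assume $\tau\ge10^5$ and $\lambda_{d+1}\ge r$. The latter makes $\tau$ finite.

*The prior.* We use only the source coordinates $i>d$ and the first $r$ rows of $U$. All other entries are zero. Consider independent priors $\theta_i\sim N(0,1/((4\tau-1)\lambda_i))$. Given the log, the posterior is $N(\bar\theta,\Delta)$, where
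$$\Delta=\mathrm{diag}\Big(\frac1{4\tau\lambda_i}\Big)_{i>d},\qquad \mathbb E\|\bar\theta\|^2=\frac\tau{4\tau-1}-\frac14\le\frac1{12\tau}.$$
Draw the log from its marginal law. Independently, draw $u$ uniformly from $\mathcal C_r$, and draw a matrix $\Gamma$ with $r$ independent $N(0,\Delta)$ rows. Set
$$\theta_u=\bar\theta+\Gamma^\top u,\qquad U_u=4\varepsilon(\Gamma+u\bar\theta^\top)=4\varepsilon\big((I-uu^\top)\Gamma+u\theta_u^\top\big).$$

Given $u$, the vector $\Gamma^\top u$ is $N(0,\Delta)$ and is independent of $(I-uu^\top)\Gamma$. So $(\theta_u,y^{\rm src})$ has the joint law of the Gaussian prior and its log, and it is independent of $(u,(I-uu^\top)\Gamma)$. By the second expression for $U_u$, the log given $(U_u,\theta_u)$ is $N(X\theta_u,I)$, as the model requires.

*A good event.* Let $\mathcal E$ be the event that $\|\bar\theta\|^2\le1/\tau$ and $\|4\Gamma\Gamma^\top-I\|\le1/16$. The first condition fails with probability at most $1/12$.

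For a unit vector $v$, $4\|\Gamma^\top v\|^2=\sum_i\pi_ig_i^2$ with independent standard normals $g_i$. The weights $\pi_i=1/(\tau\lambda_i)$ sum to one and are at most $1/(\tau r)$. Lemma 1 of Laurent and Massart (2000) gives
$$\mathbb P\Big(\Big|\sum_i\pi_i(g_i^2-1)\Big|>2\|\pi\|_2\sqrt x+2\|\pi\|_\infty x\Big)\le2e^{-x}.$$
Take $x=5r$ and a $1/4$-net of the sphere with at most $9^r$ points. Except with probability $2\cdot9^re^{-5r}<1/8$, we get $\|4\Gamma\Gamma^\top-I\|\le2(2\sqrt{5/\tau}+10/\tau)\le1/16$. Hence $\mathbb P(\mathcal E)\ge3/4$.

On $\mathcal E$ we have $\|\Gamma\|\le0.52$. So for every $u$,
$$\|\theta_u\|\le1,\qquad \|U_u\|\le4\varepsilon,\qquad \|U_u\|_F\le4\varepsilon\sqrt r\le4c\le1.$$
Moreover $w_u=4\varepsilon(\Gamma\Gamma^\top u+\Gamma\bar\theta+u\,\bar\theta^\top\theta_u)$, so
$$\|w_u-\varepsilon u\|\le\varepsilon(1/16+8/\sqrt\tau)\le\varepsilon/8.$$

*The divergences.* Condition on $(y^{\rm src},\Gamma)\in\mathcal E$. This leaves $u$ uniform. We have
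$$U_u-U_{u^j}=8\varepsilon u_je_j\bar\theta^\top,\qquad w_u-w_{u^j}=(U_u-U_{u^j})\theta_{u^j}+2u_jU_u\Gamma^\top e_j.$$
For $\|x\|\le1$, it follows that
$$\sum_j\|(U_u-U_{u^j})^\top x\|^2\le\frac{64\varepsilon^2}{r\tau},\qquad \sum_j\big(x^\top(w_u-w_{u^j})\big)^2\le\frac{256\varepsilon^2}r.$$
By the chain rule, the average divergence in Lemma B1 is at most
$$\frac{T\varepsilon^2}{r^2}\Big(\frac{32}{\sigma^2\tau}+\frac{128}{s^2}\Big)\le\frac{160c^2\kappa^2}{r^2\nu^2}\le640c^2.$$
So the conditional expected regret is at least $\varepsilon T/4$. Since regret is nonnegative,
$$\mathcal R\ge\mathbb E\big[R(T)\mathbf 1\{\|U_u\|_F\le1,\ \|\theta_u\|\le1\}\big]\ge\mathbb E[R(T)\mathbf 1_{\mathcal E}]\ge3\varepsilon T/16.$$

#### Step 5: the term $\kappa_2$

Let $\kappa=\min(\sqrt T,sd,\kappa_2)$. Put
$$H=\sum_i\frac1{\lambda_i+\mu},\qquad q_i=\frac1{H(\lambda_i+\mu)},$$
so that $\mu=d(1+H)$ and $\sum_iq_i=1$. Draw $\theta_i=\pm\sqrt{q_i}$ with independent fair signs. Independently, draw $u$ uniformly from the unit sphere of $\mathbb R^d$. Let $U=\varepsilon u\theta^\top$. The norm constraints hold, and with $a_t=\varepsilon u^\top x_t$ the observations are
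$$y_t=a_t+\epsilon_t,\qquad z_t=a_t\theta+\eta_t.$$

*The action sets.* Let $M_t$ be the posterior mean of $uu^\top$ given the log and the first $t-1$ rounds. Bayes' formula defines $M_t$ for every history, in a way that does not depend on the policy. Let $F_t$ be the span of the eigenvectors of $M_t$ with eigenvalue at most $2/d$. Since $\operatorname{tr}M_t=1$, we have $\dim F_t>d/2$. Let $\mathcal A_t$ be the unit ball of $F_t$.

Call the resulting joint law of $u$ and the history $\mathbb P$. Then
$$\mathbb Ea_t^2=\varepsilon^2\,\mathbb E\,x_t^\top M_tx_t\le2\varepsilon^2/d.$$

Put $A=32T\varepsilon^2/d$. We define two more laws, using the same prior, log, policy and maps $F_t$.

- Under $\mathbb P'$, the observations use $a'_t=a_t\mathbf 1\{\sum_{n\le t}a_n^2\le A\}$ in place of $a_t$.
- Under $\mathbb Q$, they use $0$ in place of $a_t$. The history is then independent of $u$.

With shared randomness, the first two processes agree unless $\sum_ta_t^2>A$. By Markov's inequality, $\mathbb P$ and $\mathbb P'$ are within $1/16$ in total variation.

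*The divergence.* We claim that
$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\le80c^2d.\tag{13}$$
Fix $u$. Append one further observation $(y_{T+1},z_{T+1})$. Under $\mathbb P'$ its signal $a'_{T+1}\ge0$ is chosen so that $\sum_{t\le T+1}(a'_t)^2=A$. Under $\mathbb Q$ it is pure noise. Appending it can only increase the divergence. Define
$$\omega=A/\sigma^2\le32c^2\mu\le\mu,\qquad Y=X^\top y^{\rm src},\qquad Z=\sigma^{-2}\sum_{t\le T+1}a'_tz_t.$$
Since $G$ is diagonal, averaging over the signs of $\theta$ gives the likelihood ratio
$$\exp\Big(\frac{\sum_ta'_ty_t}{s^2}-\frac A{2s^2}-\frac\omega2\Big)\prod_i\frac{\cosh(\sqrt{q_i}(Y_i+Z_i))}{\cosh(\sqrt{q_i}\,Y_i)}.$$

Under $\mathbb P'$ and given $\theta$, we have $Y\sim N(G\theta,G)$. The $a'_t$ are predictable, and their squares sum to the constant $A$. The Gaussian exponential martingale therefore gives
$$\mathbb E\big[e^{v^\top(Z-\omega\theta)}\mid\theta,y^{\rm src}\big]=e^{\omega\|v\|^2/2}\quad\text{for all }v.$$
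So, given $\theta$, $Y_i+Z_i\sim N((\lambda_i+\omega)\theta_i,\ \lambda_i+\omega)$.

For a standard normal $g$, let $\psi(v)=\mathbb E\log\cosh(v+\sqrt v\,g)-v/2$. The expected log-likelihood ratio equals
$$\frac A{2s^2}+\sum_i\big[\psi(q_i(\lambda_i+\omega))-\psi(q_i\lambda_i)\big].\tag{14}$$
We differentiate $\psi$ as in the standard calculation for the binary Gaussian channel (Guo, Shamai, and Verdú 2005). Gaussian integration by parts gives
$$\psi'(v)=\mathbb E\big[\tanh(v+\sqrt v\,g)-\tfrac12\tanh^2(v+\sqrt v\,g)\big]\le\min(1,v),$$
because $\tanh$ is odd, 1-Lipschitz and at most 1. Since $q_i(\lambda_i+\omega)\le1/H$, the sum in (14) is at most
$$\omega\min(1,1/H)\le\frac{2\omega}{1+H}=\frac{2\omega d}\mu\le64c^2d.$$
Since $\kappa\le sd$, the first term of (14) is at most $16c^2d$. Averaging over $u$ proves (13).

*From divergence to regret.* The regret of round $t$ is $\varepsilon(\|\Pi_{F_t}u\|-u^\top x_t)$. Let $\mathcal B_t$ be the event that it is below $\varepsilon/100$. Then
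$$\mathcal B_t\subseteq\{u^\top x_t>1/100\}\cup\{\|\Pi_{F_t}u\|<1/50\}.$$
We use two bounds for a uniform unit vector $u$, a fixed $x$ with $\|x\|\le1$, a fixed subspace $F$ of dimension $f$, and $0<\gamma<1$:
$$\Pr(u^\top x>\gamma)\le\min\big(\tfrac12,e^{-d\gamma^2/2}\big),\qquad \Pr\big(\|\Pi_Fu\|^2\le\gamma f/d\big)\le(e\gamma)^{f/2}.$$
The first follows from symmetry and Ball (1997, Lemma 2.2). The second follows from Dasgupta and Gupta (2003, Lemma 2.2).

Under $\mathbb Q$, $u$ is independent of $(x_t,F_t)$. Taking $\gamma=1/100$ in the first bound and $\gamma=1/1250$ in the second gives
$$\mathbb Q(\mathcal B_t)\le\min\big(\tfrac12,e^{-d/20000}\big)+4^{-d}\le\min\big(\tfrac34,\,2e^{-d/20000}\big).$$
If $\mathbb P'(\mathcal B_t)\ge7/8$, then Pinsker's inequality and data processing would give
$$\mathrm{KL}(\mathbb P'\|\mathbb Q)\ge\max\Big\{\frac1{32},\ \frac78\Big(\frac d{20000}-\log2\Big)-\log2\Big\}\gtrsim d.$$
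For small enough $c$, this contradicts (13). Hence $\mathbb P(\mathcal B_t)\le7/8+1/16$ for every $t$, and $\mathcal R\ge\varepsilon T/1600$.

Steps 1, 3, 4 and 5 give the four required bounds. ∎
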